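# Memory Requirements of Random Incremental Methods for Penalized Problems with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Huber penalty reformulation of a convex problem with $m$ linear constraints, and more generally a sum of $m$ convex functions. A random incremental method receives one uniformly drawn term per iteration. We study all such methods that keep $S$ bits between iterations, allowing them to see each drawn term in full, together with its index. We show that there is a threshold at $k\asymp m^2/S$ iterations. Below it, no method improves on the stochastic subgradient rates, which are $1/\sqrt k$ for convex and $1/k$ for strongly convex objectives. When $m\ll k\ll m^2/S$, even the constant cannot be improved: for every sufficiently regular data distribution, the asymptotic covariance of the averaged stochastic gradient method is a lower bound. Above the threshold, an accelerated method converges linearly on smooth strongly convex problems. Thus, under sampling with replacement, variance reduction within a bounded number of epochs requires memory proportional to $m$. To our knowledge, earlier lower bounds in this model covered only the computation of discrete functions such as parity and majority.

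## 1. Introduction

This paper concerns the penalized problem

$$\min_{x\in\mathbb R^n}\;F(x)=f(x)+\frac{\gamma}{m}\sum_{i=1}^m\psi_\delta(\langle a_i,x\rangle-b_i),\tag{1.1}$$

where $f$ is convex, $\psi_\delta$ is a one-sided Huber loss, and the number $m$ of constraints $\langle a_i,x\rangle\le b_i$ is large. Nedić and Tatarenko [17] draw one constraint per iteration and take a subgradient step on the corresponding term, storing only the iterate. By varying $\gamma$ and $\delta$, they solve the constrained problem at the rates $1/\sqrt k$ and $1/k$, up to logarithms, for convex and strongly convex $f$. They ask whether accelerated incremental algorithms can be applied to the reformulation.

Since (1.1) is a finite sum, faster methods exist, but each uses an additional resource. SAG and SAGA [13, 6], the latter applied to (1.1) in [23], keep a table with $m$ entries. SVRG and Katyusha [12, 1], and the penalty method of [14], make complete passes through the data. Random reshuffling [11] samples without replacement. We ask whether such a resource is necessary.

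The classical lower bounds do not decide this. The oracle bounds for finite sums [24] allow unlimited memory and are compatible with linear convergence. The statistical bounds [18, 8] need fresh data, whereas about $m\ln m$ draws reveal all of (1.1). The bounds in [2, 3] apply when the indices of the terms are hidden. Those in [22, 15] compare the memory with the dimension $n$, rather than with $m$.

The closest work is on the random-query model of Raz and Zhan [21], in which an algorithm with $S$ bits receives random indexed bits of its input. They proved that computing parity or majority with zero error takes about $m^2/S$ draws, and Dinur [7] extended this to bounded error. These results rule out learning the mean of $m$ bits to accuracy of order $1/m$. They do not rule out large gains over the stochastic gradient method at any coarser accuracy.

We determine what is possible at all these accuracies. For a $\mu$-strongly convex $f$, every method has an instance of (1.1) on which its output $\hat x$ satisfies

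$$\mathbb E[F(\hat x)]-F^*\ge\frac{\gamma^2}{2\mu(m+k)}\bigl(1-C\vartheta^{1/6}\bigr),\qquad \vartheta=\frac{(m+k)S}{m^2}.\tag{1.2}$$

The iteration of [17] with fixed penalty parameters has error at most $\gamma^2/(2\mu k)$ on the same instances. We also prove a bound of order $1/\sqrt k$ for convex objectives. For a general smooth strongly convex finite sum, we show that the Polyak–Juditsky covariance [19] is a lower bound for each sufficiently regular data distribution. Finally, we give an accelerated method whose complexity is that of a sum with about $m^2/S$ terms. The range $k\lesssim m^2/S$ of the lower bounds is therefore the right one.

The proof uses a covariance inequality in the spirit of van Trees (see [10]). Its test variable is built from the likelihood ratios for withholding single terms. Comparing with a run in which one input is withheld is an idea related to [7]. The difficulty is that a method can follow about $kS/m$ terms individually, and which terms it follows may depend on the data. Bounding their effects one at a time reaches only $k\ll m^2/S^2$, a square-root loss of the kind overcome for the Gap-Hamming problem in [4]. We avoid this loss by combining the positivity of a conditional covariance matrix with the pinning argument of [16, 20].

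Section 2 defines the class of methods. Section 3 proves a lower bound for estimating a sum. Section 4 derives the convergence rate results and gives the accelerated method. Section 5 concludes.

## 2. Problem Formulation and Methods with Bounded Memory

We take $m\ge4$, $\|a_i\|=1$, $\gamma>0$ and $\delta\ge0$. The penalty is $\psi_0(t)=t_+=\max\{t,0\}$ and, for $\delta>0$,

$$\psi_\delta(t)=\begin{cases}t,&t>\delta,\\ (t+\delta)^2/(4\delta),&|t|\le\delta,\\ 0,&t<-\delta.\end{cases}$$

It is convex and $1$-Lipschitz, and $\psi_\delta(t)\ge t$ with equality for $t\ge\delta$. For $\delta>0$, its derivative is $1/(2\delta)$-Lipschitz. We write $F^*$ for the optimal value of (1.1).

**Definition 1.** A *$(k,S)$-method* has a state in $\{0,1\}^S$. At iteration $t=1,\dots,k$, it receives an independent uniform index $i_t\in[m]$ and the complete data of term $i_t$, and it updates its state. Its output $\hat x$ is a function of the final state. The initial state and the update and output maps are arbitrary. They may depend on $t,m,k,f,\gamma,\delta$ and on a random seed independent of the data.

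Work within an iteration is unrestricted. A method that stores a few vectors with $B$ bits per entry has $S=O(nB)$. Throughout, we assume $k\ge1$ and $S\ge\log_2(k+1)$, and $\vartheta$ is as in (1.2). In particular, $\vartheta\ge1/m$.

The letters $C,c$ denote positive absolute constants that may change from line to line. Mutual information $I$ is measured in nats. We use Pinsker's inequality and the standard bound

$$\mathrm{KL}(P\|Q)\ge\sum_y\bigl(\sqrt{P(y)}-\sqrt{Q(y)}\bigr)^2.\tag{2.1}$$

## 3. Estimating a Sum from Repeated Random Samples

In this section, the data of term $i$ is a single sign $z_i$.

**Assumption 1.** The signs $z_1,\dots,z_m\in\{-1,1\}$ are independent, and each takes either value with probability at least $\omega>0$. The functions $g_i:\{-1,1\}\to[-1,1]$ satisfy $\mathbb E g_i(z_i)=0$.

We set

$$Z=\sum_i g_i(z_i),\qquad v_i=\mathbb E g_i(z_i)^2,\qquad V=\sum_i v_i.$$

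### 3.1. Preliminary results

We first study an experiment with $J$ rounds. Fix $\rho,\eta\in(0,1/20]$. Let $N_{ji}$, for $j\in[J]$ and $i\in[m]$, be independent Bernoulli$(\rho)$ variables, independent of $z$. In round $j$, a message $M_j$ is drawn from a set of at most $e^s$ values. Its distribution depends only on the earlier messages and on the sample $\{(i,z_i):N_{ji}=1\}$. An estimate $Y$ of $Z$ is then computed from all the messages.

We may assume that every message has positive probability for every history and sample. To see this, replace each message by a uniform one with a small probability, and let that probability tend to zero.

The first lemma reveals a few terms in order to weaken the dependence among the others.

**Lemma 1.** *There is a set $U\subset[m]$ with $|U|\le\eta m$ and the following property. Include $M_0=(z_i,N_{1i},\dots,N_{Ji})_{i\in U}$ in the message history, and for distinct $i,l\notin U$ put*

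$$\mathcal I_i=\sum_{j=1}^J I(N_{ji};M_j\mid M_{<j},z),\qquad \mathcal I_{il}=\sum_{j=1}^J I(N_{ji};N_{jl}\mid M_{\le j},z).$$

*Then $\sum_i\mathcal I_i\le Js$ and $\sum_{i\ne l}\mathcal I_{il}\le 2Js/\eta$.*

*Proof.* For any $U$, the variables $N_{ji}$, $i\notin U$, are independent given $(M_{<j},z)$. Their informations with $M_j$ therefore sum to at most the entropy of $M_j$. This proves the first bound.

Given $z$ and $M_1,\dots,M_{j-1}$, round $j$ is independent of the indicators of the other rounds. Thus, adding $l$ to $U$ changes the $j$-th term of $\mathcal I_i$ only through conditioning on $N_{jl}$. By the chain rule and the independence of $N_{ji}$ and $N_{jl}$, this increases $\mathcal I_i$ by exactly $\mathcal I_{il}$.

Let $h(r)$ be the average of $\mathcal I_i$ over $|U|=r$ and $i\notin U$. Then $0\le h(r)\le Js/(m-r)$, and $h(r+1)-h(r)$ is the corresponding average of $\mathcal I_{il}$. Put $r_0=\lceil\eta m\rceil\le m/2$. For some $r<r_0$, this difference is at most

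$$\frac{h(r_0)}{r_0}\le \frac{2Js}{\eta m^2}.$$

Some set of size $r$ therefore satisfies the second bound. ∎

Fix this set $U$. Until Section 3.3, the indices $i,l$ lie outside $U$, and $V'=\sum_{i\notin U}v_i\ge V-\eta m$.

We allow a third value $z_i=0$, which means that term $i$ is *withheld* from every sample. Let $z^{i\to\alpha}$ be $z$ with its $i$-th entry replaced by $\alpha$. For a given sequence of messages, let $q_j(z)$ be the conditional probability of $M_j$ given $M_{<j}$ and $z$, and let $p_t(z)=\prod_{j=1}^tq_j(z)$.

Write $\mathbb P_j$ for conditional probability given $(M_{\le j},z)$. By Bayes' rule,

$$\mathbb P_j(N_{ji}=0)=(1-\rho)\frac{q_j(z^{i\to0})}{q_j(z)},\qquad \mathbb P_j(N_{ji}=N_{jl}=0)=(1-\rho)^2\frac{q_j(z^{i\to0,\,l\to0})}{q_j(z)}.\tag{3.1}$$

Let $\mathbb P^i$ be the law under which $z$ has its original distribution, but term $i$ is withheld when the messages are generated. Its density with respect to $\mathbb P$ is $p_J(z^{i\to0})/p_J(z)$. Under $\mathbb P^i$, the sign $z_i$ is independent of the messages and the other signs. Define $\mathbb P^{il}$ similarly, with both terms withheld.

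We now construct the test variable. Set

$$\lambda_i=\max_{t\le J,\ \alpha=\pm1}\left|\ln\frac{p_t(z^{i\to\alpha})}{p_t(z^{i\to0})}\right|,\qquad \chi_i=\min\{1,(2-\lambda_i/\eta)_+\},$$

$$W_i=g_i(z_i)\,\chi_i\,\frac{p_J(z^{i\to0})}{p_J(z)},\qquad W=\sum_{i\notin U}W_i.\tag{3.2}$$

The cutoff $\chi_i$ removes the terms that the messages follow closely. As a function of the messages and the signs, it does not depend on $z_i$. Since $\chi_i=0$ when $\lambda_i\ge2\eta$, we have

$$|W_i|\le e^{2\eta},\qquad W_i^2\le e^{2\eta}g_i(z_i)^2\,\frac{p_J(z^{i\to0})}{p_J(z)}.\tag{3.3}$$

### 3.2. Moments of the test variable

We first show that $W$ is correlated with the error of any estimate.

**Lemma 2.** *We have $\mathbb E[W(Z-Y)]\ge V'-CJs/(\omega\eta^2)$.*

*Proof.* The quantity $Z-Y-g_i(z_i)$ is a function of the messages and the signs other than $z_i$. Changing the measure to $\mathbb P^i$ gives

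$$\mathbb E[W_i(Z-Y)]=v_i\,\mathbb E^i\chi_i\ge v_i-\mathbb P^i(\lambda_i>\eta).$$

Put $L_t^\alpha=p_t(z^{i\to\alpha})/p_t(z^{i\to0})$, which is a martingale of mean one under $\mathbb P^i$. Let $\tau$ be the first $t$ with $\max_\alpha|\ln L_t^\alpha|>\eta$, or $J$ if there is none. Let

$$d_j^\alpha=\sum_{M_j}\Bigl(\sqrt{q_j(z^{i\to\alpha})}-\sqrt{q_j(z^{i\to0})}\Bigr)^2 .$$

Under $\mathbb P^i$, the conditional mean of $\sqrt{L_j^\alpha}$ is $\sqrt{L_{j-1}^\alpha}\,(1-d_j^\alpha/2)$. Also, $\sqrt{L^\alpha_{j-1}}\le2L^\alpha_{j-1}$ on $\{\tau\ge j\}$. Hence

$$\mathbb E^i\bigl(1-\sqrt{L_\tau^\alpha}\bigr)^2=\sum_j\mathbb E^i\Bigl[\mathbf 1_{\tau\ge j}\sqrt{L_{j-1}^\alpha}\,d_j^\alpha\Bigr]\le2\sum_j\mathbb E[d_j^\alpha\mid z_i=\alpha].$$

The distribution $q_j(z^{i\to0})$ is the law of $M_j$ given $N_{ji}=0$. By (2.1), $(1-\rho)d_j^\alpha$ is therefore at most the information between $N_{ji}$ and $M_j$ at the given history and signs, with $z_i=\alpha$. So the right-hand side is at most $C\mathcal I_i/\omega$.

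If $\lambda_i>\eta$, then $|1-\sqrt{L_\tau^\alpha}|\ge\eta/4$ for some $\alpha$. Thus $\mathbb P^i(\lambda_i>\eta)\le C\mathcal I_i/(\omega\eta^2)$. Summing over $i$ and using Lemma 1 finishes the proof. ∎

To bound $\mathbb EW^2$, we introduce

$$B_{ji}=\frac{\mathbf 1_{N_{ji}=0}}{\mathbb P_j(N_{ji}=0)},\qquad c_j^{il}=\operatorname{Cov}_{\mathbb P_j}(B_{ji},B_{jl}).\tag{3.4}$$

The next lemma is the main step. It expresses $\mathbb E[W_iW_l]$ through these covariances, with an error that is linear in $\mathcal I_{il}$ rather than of order $\sqrt{\mathcal I_{il}}$.

**Lemma 3.** *For $i\ne l$,*

$$\left|\mathbb E\Bigl[W_iW_l\Bigl(1+\sum_jc_j^{il}\Bigr)\Bigr]\right|\le\frac{CJ\,\mathcal I_{il}}{\omega^2\eta^2}.$$

*Proof.* Write $q_j^{\alpha\beta}$ and $p_t^{\alpha\beta}$ for the likelihoods with $(z_i,z_l)$ replaced by $(\alpha,\beta)$. Write $\chi_i(\beta)$ for $\chi_i$ with $z_l$ replaced by $\beta\in\{-1,0,1\}$, and define $\chi_l(\alpha)$ likewise. For $\alpha,\beta=\pm1$, put

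$$K_j^{\alpha\beta}=\ln\frac{q_j^{\alpha\beta}q_j^{00}}{q_j^{\alpha0}q_j^{0\beta}},\qquad\text{so that}\qquad \ln\frac{p_t^{\alpha\beta}}{p_t^{0\beta}}=\ln\frac{p_t^{\alpha0}}{p_t^{00}}+\sum_{j\le t}K_j^{\alpha\beta}.\tag{3.5}$$

Let $K_j=K_j^{z_iz_l}$ and $K=\sum_jK_j$. By (3.1), $c_j:=c_j^{il}=e^{K_j}-1$. We will bound separately

$$T_1=\bigl|\mathbb E[W_iW_le^K]\bigr|,\qquad T_2=\mathbb E\Bigl[|W_iW_l|\,\Bigl|e^K-1-\sum_jc_j\Bigr|\Bigr].$$

*Step 1: a stopping time.* Define

$$\kappa_t=\sum_{j\le t}\max_{\alpha,\beta=\pm1}|K_j^{\alpha\beta}|,\qquad \xi_t=\max_{\alpha=\pm1}\max\left\{\Bigl|\ln\frac{p_t^{\alpha0}}{p_t^{00}}\Bigr|,\Bigl|\ln\frac{p_t^{0\alpha}}{p_t^{00}}\Bigr|\right\}.$$

Let $\tau$ be the first $t$ with $\kappa_t>1$ or $\xi_t>2$, or $J$ if there is none. Put $\Delta=\min\{1,\kappa_\tau\}$. None of these quantities depends on $(z_i,z_l)$. By (3.5),

$$e^{-5}\le p_t^{\alpha\beta}/p_t^{00}\le e^5\qquad\text{whenever }\kappa_t\le1\text{ and }\xi_t\le2.\tag{3.6}$$

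In particular, this holds for all $t<\tau$.

Let $\iota_j$ be the information between $N_{ji}$ and $N_{jl}$ under $\mathbb P_j$, so that $\sum_j\mathbb E\iota_j=\mathcal I_{il}$. Apply (2.1), keep only the outcome $(0,0)$, and use (3.1). When $(z_i,z_l)=(\alpha,\beta)$, this gives

$$q_j^{\alpha\beta}\iota_j\ge(1-\rho)^2q_j^{00}\bigl(1-e^{-K_j^{\alpha\beta}/2}\bigr)^2\ge c\,q_j^{00}\min\{1,|K_j^{\alpha\beta}|\}^2.$$

Together with (3.6) at time $j-1$, we obtain

$$\mathbb E^{il}\bigl[\mathbf 1_{\tau\ge j}\min\{1,|K_j^{\alpha\beta}|\}^2\bigr]\le C\,\mathbb E[\iota_j\mid z_i=\alpha,z_l=\beta]\le C\,\mathbb E\iota_j/\omega^2.$$

Since $\Delta\le\sum_{j\le\tau}\sum_{\alpha,\beta}\min\{1,|K_j^{\alpha\beta}|\}$, the Cauchy–Schwarz inequality yields

$$\mathbb E^{il}\Delta^2\le CJ\,\mathcal I_{il}/\omega^2.\tag{3.7}$$

We distinguish three events.

- On $\mathcal A=\{\kappa_\tau\le1,\ \xi_\tau\le2\}$, we have $\tau=J$ and $\Delta=\kappa_J$. By (3.5), both $|\chi_i(\beta)-\chi_i(0)|$ and $|\chi_l(\alpha)-\chi_l(0)|$ are at most $\Delta/\eta$.
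- On $\mathcal D=\{\kappa_\tau\le1,\ \xi_\tau>2\}$, one of the two cutoffs vanishes at all three of its arguments. Indeed, suppose that $|\ln(p_\tau^{\alpha0}/p_\tau^{00})|>2$. Then (3.5) gives $|\ln(p_\tau^{\alpha\beta}/p_\tau^{0\beta})|>1>2\eta$ for both signs $\beta$. The other case is symmetric.
- On $\mathcal E=\{\kappa_\tau>1\}$, we have $\Delta=1$.

*Step 2: the term $T_1$.* By (3.2) and (3.5),

$$W_iW_le^K=g_i(z_i)g_l(z_l)\,\chi_i(z_l)\chi_l(z_i)\,p_J^{00}/p_J^{z_iz_l}.\tag{3.8}$$

Under $\mathbb P^{il}$, the signs $z_i$ and $z_l$ are independent of each other, of the messages and of the remaining signs. Since $g_i$ and $g_l$ have mean zero,

$$\mathbb E[W_iW_le^K]=\mathbb E^{il}\bigl[g_i(z_i)g_l(z_l)\,(\chi_i(z_l)-\chi_i(0))\,(\chi_l(z_i)-\chi_l(0))\bigr].$$

On each of the three events, the integrand is at most $\Delta^2/\eta^2$ in absolute value. Thus $T_1\le\mathbb E^{il}\Delta^2/\eta^2$.

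*Step 3: the term $T_2$.* The event $\mathcal D$ contributes nothing. On $\mathcal A$,

$$\Bigl|e^K-1-\sum_jc_j\Bigr|\le K^2+\sum_jK_j^2\le2\Delta^2.$$

By (3.3) and (3.6), this event contributes at most $C\,\mathbb E^{il}\Delta^2$.

On $\mathcal E$, we treat $e^K$ and $1+\sum_j|c_j|$ separately. By (3.8), the first contributes at most $\mathbb P^{il}(\mathcal E)\le\mathbb E^{il}\Delta^2$.

For the second, suppose that $W_iW_l\ne0$. Then $\lambda_i,\lambda_l<2\eta$. By (3.1), in every round both $\mathbb P_j(N_{ji}=0)$ and $\mathbb P_j(N_{jl}=0)$ are at least $(1-\rho)e^{-4\eta}\ge3/4$. The joint probability is then at least $1/2$. Using (3.1) again and Pinsker's inequality, we get

$$q_j^{00}\ge\tfrac12\,q_j^{z_iz_l},\qquad c_j^2\le4\operatorname{Cov}_{\mathbb P_j}(N_{ji},N_{jl})^2\le C\iota_j.$$

The event $\mathcal E\cap\{q_\tau^{00}\ge q_\tau^{z_iz_l}/2\}$ is determined by $z$ and $M_{\le\tau}$. On it, (3.6) gives $p_\tau^{z_iz_l}\le2e^5p_\tau^{00}$. Changing the measure at time $\tau$ shows that

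$$\mathbb P(\mathcal E,\ W_iW_l\ne0)\le2e^5\,\mathbb P^{il}(\mathcal E).$$

Finally, $1+\sum_j|c_j|\le2+J\sum_jc_j^2$, so that

$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}|W_iW_l|\Bigl(1+\sum_j|c_j|\Bigr)\Bigr]\le C\,\mathbb E^{il}\Delta^2+CJ\,\mathcal I_{il}.$$

Adding the contributions and applying (3.7) proves the lemma. ∎

**Lemma 4.** *Let $\nu=J\rho/(1-\rho)$. Every estimate $Y$ satisfies*

$$\mathbb E(Y-Z)^2\ge\frac1{1+\nu}\left(V-4\eta m-\frac{CJs}{\omega^2\eta^3\rho}\right).$$

*Proof.* For each round and each value of the signs and messages, $(c_j^{il})_{i,l}$ is a covariance matrix. Hence, pointwise,

$$-\sum_{i\ne l}W_iW_lc_j^{il}\le\sum_iW_i^2c_j^{ii}.$$

By (3.1) and (3.4),

$$c_j^{ii}=\frac{q_j(z)}{(1-\rho)q_j(z^{i\to0})}-1\ge0.$$

Under $\mathbb P^i$, its mean given $(M_{<j},z)$ is $\rho/(1-\rho)$. Thus (3.3) gives $\mathbb EW_i^2\le e^{2\eta}v_i$ and $\mathbb E[W_i^2c_j^{ii}]\le e^{2\eta}v_i\rho/(1-\rho)$. Summing Lemma 3 over all pairs and using Lemma 1, we find

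$$\mathbb EW^2\le e^{2\eta}(1+\nu)V'+\frac{CJ^2s}{\omega^2\eta^3}.$$

Substitute this bound and Lemma 2 into

$$\mathbb E(Y-Z)^2\ge\frac{2\,\mathbb E[W(Z-Y)]}{1+\nu}-\frac{\mathbb EW^2}{(1+\nu)^2}.$$

The result follows from $(2-e^{2\eta})V'\ge V-4\eta m$ and $J/(1+\nu)\le1/\rho$. ∎

### 3.3. The estimation bound

We now return to methods with bounded memory.

**Proposition 1.** *Under Assumption 1, the output $\hat y$ of every $(k,S)$-method satisfies*

$$\mathbb E\Bigl(\hat y-\frac Zm\Bigr)^2\ge\frac{V/m-C\omega^{-2}\vartheta^{1/6}}{m+k}.$$

*Proof.* Condition on the seed of the method, and put $\eta=\vartheta^{1/6}$. We may assume $\eta\le1/20$, since otherwise the claim is trivial.

Give each index an independent Poisson clock of rate one, and feed the first $k$ arrivals to the method. Divide time into rounds of length $\eta$. Let $N_{ji}$ indicate that clock $i$ rings in round $j$, so that $\rho=1-e^{-\eta}\in[\eta/2,\eta]$. Let $M_j$ consist of the state and the number of iterations performed by the end of round $j$.

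Given the indicators, the arrival times in a round are independent of $z$ and of the past. This is therefore an experiment of the form in Section 3.1, with $s=2S$.

Let $J$ be the least integer with $mJ\eta\ge k+\eta(m+k)$. Then $mJ\eta\le k+2\eta(m+k)$ and $\nu=J(e^\eta-1)\le(1+\eta)J\eta$. It follows that

$$m(1+\nu)\le(1+4\eta)(m+k),\qquad \frac{Js}{\eta^3\rho}\le\frac{8\vartheta m}{\eta^5}=8\eta m.$$

By Chebyshev's inequality, the probability of fewer than $k$ arrivals in $J$ rounds is at most $2/(\eta^2(m+k))$. This event is independent of $z$. Set $Y=0$ on it, and $Y=m\hat y$ otherwise. Then

$$\mathbb E(Y-Z)^2\le\mathbb E(m\hat y-Z)^2+\frac{2m}{\eta^2(m+k)}.$$

Apply Lemma 4, divide by $m^2$, and use $1/m\le\eta^6$. ∎

## 4. Convergence Rate Results

In Propositions 2 and 3, the signs are uniform and $\theta=m^{-1}\sum_iz_i$. Proposition 1 then reads

$$\mathbb E(\hat y-\theta)^2\ge\frac{1-C\vartheta^{1/6}}{m+k}.\tag{4.1}$$

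### 4.1. Lower bound in the merely convex case

**Proposition 2.** *Let $R>0$, $k\ge m$ and $\vartheta\le c$. For every $(k,S)$-method, there is an instance of (1.1) in $\mathbb R^2$ with*

$$\mathbb E[F(\hat x)]-F^*\ge\frac{\gamma R}{220\sqrt k}.$$

*Its constraints are strictly feasible, $F$ has a minimizer in the ball $\|x\|\le R$, and $f$ is $3\gamma$-Lipschitz on that ball.*

*Proof.* Take $a_i=(z_i,-1)/\sqrt2$ and $b_i=-R-\delta$. A point $(0,t)$ with $t$ large is strictly feasible. Put $w=4/\sqrt k$, which is at most $1$ when $c$ is small. For $\hat\theta\in[-1,1]$, let

$$f(x)=\frac\gamma{\sqrt2}\Bigl(\frac w{2R}x_1^2-\hat\theta x_1\Bigr)+3\gamma(|x_1|-R)_++\gamma|x_2|.$$

The last two terms force the minimizer of $F$ into $[-R,R]\times\{0\}$, where all penalties are linear. Hence $x_1^*=(R/w)\,\Pi_{[-w,w]}[\hat\theta-\theta]$, where $\Pi$ denotes projection. Moreover,

$$F(x)-F^*\ge F(x_1,0)-F^*\ge\frac{\gamma w}{2\sqrt2R}(x_1-x_1^*)^2.$$

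We estimate $\theta$ in two stages. First, use $k$ draws to compute the sample mean $\hat\theta$. Then run the given method with the corresponding $f$, and output $\hat y=\hat\theta-w\hat x_1/R$. This is a $(2k,3S)$-method. For small $c$, relation (4.1) gives $\mathbb E(\hat y-\theta)^2\ge1/(6k)$.

Let $\epsilon$ be the largest expected error of the given method over the finitely many instances that can arise. We have $\mathbb E(\hat\theta-\theta)^4\le7/k^2$ and $(|t|-w)_+^2\le t^4/(16w^2)$. Therefore

$$\mathbb E(\hat y-\theta)^2\le2\,\mathbb E(|\hat\theta-\theta|-w)_+^2+\frac{4\sqrt2\,w\epsilon}{\gamma R}\le\frac1{16k}+\frac{16\sqrt2\,\epsilon}{\gamma R\sqrt k}.$$

Comparing the two bounds gives the claim. ∎

### 4.2. Lower bounds in the strongly convex case

**Proposition 3.** *Let $f(x)=\frac\mu2\|x\|^2$ on $\mathbb R^2$, with $\mu>0$. For every $(k,S)$-method, there is a strictly feasible system of constraints for which (1.2) holds.*

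*Proof.* Take $a_i=\bigl(z_i\sqrt{1-1/m},\,-1/\sqrt m\bigr)$ and $b_i=-\delta-\gamma/\mu$. All penalties are linear on the ball $\|x\|\le\gamma/\mu$, and $\psi_\delta(t)\ge t$ everywhere. Thus the minimizer is $x^*=-\frac{\gamma}{\mu m}\sum_ia_i$. By strong convexity,

$$F(\hat x)-F^*\ge\frac{\gamma^2}{2\mu}\Bigl(1-\frac1m\Bigr)(\hat y-\theta)^2,\qquad \hat y=-\frac{\mu\hat x_1}{\gamma\sqrt{1-1/m}}.$$

Apply (4.1), and choose signs at which the expected error is at least its average. ∎

**Remark 1.** On these instances, the random incremental gradient iteration started at $0$ with stepsize $1/(\mu t)$ returns $-\frac{\gamma}{\mu k}\sum_{t\le k}a_{i_t}$. Its expected error is at most $\gamma^2/(2\mu k)$, so the constant in (1.2) is exact for $m\ll k\ll m^2/S$. One pass of the same iteration without replacement returns $x^*$.

The bound is not specific to these instances. Let $u_1,\dots,u_m$ be independent vectors with a common distribution $D$, and let $x_m^*$ minimize

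$$F_m(x)=\frac1m\sum_{i=1}^m\ell(x;u_i).$$

The method receives the pairs $(i_t,u_{i_t})$, and it may know $D$.

**Assumption 2.** Each $\ell(\cdot\,;u)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The function $\bar F=\mathbb E\ell(\cdot\,;u)$ is finite, and at its minimizer $\bar x$ the gradients $\nabla\ell(\bar x;u)$ are uniformly bounded. For some matrix $H$ and constant $L_2$,

$$\|\nabla\bar F(x)-H(x-\bar x)\|\le L_2\|x-\bar x\|^2\qquad\text{for all }x.$$

Then $H=\nabla^2\bar F(\bar x)\succeq\mu I$. Let $\Sigma$ be the covariance matrix of $\nabla\ell(\bar x;u)$. The following expansion is proved in Appendix A.

**Lemma 5.** *Under Assumption 2, the point $\tilde x=\bar x-H^{-1}\nabla F_m(\bar x)$ satisfies $\mathbb E\|x_m^*-\tilde x\|^2=O(m^{-2})$.*

**Proposition 4.** *Let Assumption 2 hold. For every sequence of $(k,S)$-methods with $\vartheta\to0$, and every $d\in\mathbb R^n$,*

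$$\liminf\,(m+k)\,\mathbb E\langle d,\hat x-x_m^*\rangle^2\ge\langle d,H^{-1}\Sigma H^{-1}d\rangle.$$

*Proof.* Put $g(u)=-\langle d,H^{-1}\nabla\ell(\bar x;u)\rangle$. It has mean zero, and its variance is the right-hand side. We may assume that this variance is positive and, after scaling $d$, that $|g|\le1$.

Since $(m+k)/m^2\to0$, Lemma 5 allows us to replace $\langle d,x_m^*-\bar x\rangle$ by $m^{-1}\sum_ig(u_i)$.

We use the classical representation of a centered law as a mixture of centered two-point laws. With probability $D(g=0)$, draw $u$ from $D$ conditioned on $g=0$. On the remaining probability, draw a pair $(u^+,u^-)$ according to the measure

$$\frac{g(u^+)-g(u^-)}{\mathbb Eg_+}\,D(du^+)D(du^-)\qquad\text{on }\{g(u^+)>0>g(u^-)\},$$

whose mass is $D(g\ne0)$. Choose $u=u^+$ with probability $-g(u^-)/(g(u^+)-g(u^-))$, and $u=u^-$ otherwise. Then $u$ has law $D$, and $g(u)$ has mean zero given the pair.

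Generate each $u_i$ in this way, and fix $\omega\in(0,1/2]$. Call $i$ *regular* if it has a pair whose two probabilities are both at least $\omega$. Condition on all pairs and on $u_i$ for the other indices. Represent each of those other indices by a dummy uniform sign with $g_i=0$.

The method is now a $(k,S)$-method in the setting of Assumption 1, and its target is $Z/m$ plus a known constant. Apply Proposition 1 and average over the conditioning. The lower limit is at least $\mathbb E[g(u)^2\mathbf 1_{\text{regular}}]$, which tends to $\mathbb Eg^2$ as $\omega\to0$. ∎

**Remark 2.** The matrix $H^{-1}\Sigma H^{-1}$ is the asymptotic covariance of the averaged stochastic gradient method on fresh data [19]. Assumption 2 covers (1.1) with $\delta>0$ when $f$ is strongly convex with a Lipschitz gradient and Hessian, and $b$ has a uniformly bounded density given $a$.

This includes problems whose penalized minimizer is feasible. For example, take $f=\frac12\|x\|^2$, with $a$ uniform on the sphere and $b$ independent and uniform on $[\delta/4,\delta/2]$. Then $\bar x=0$ is strictly feasible and $\Sigma\succ0$.

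### 4.3. An accelerated method above the threshold

It remains to show that $m^2/S$ is the true threshold. The task is the memory-bounded coupon collector problem of [21]. We process the indices in blocks, and let the blocks overlap in time.

**Lemma 6.** *Let $T=\lceil\ln(8m)\rceil$ and $S\ge15T$. The sum of $m$ indexed terms can be computed exactly from $O(m^2/S+m\ln m)$ draws in expectation, using $S+O(\log m)$ bits and one accumulator.*

*Proof.* Put $r=\lfloor S/15\rfloor\ge T$, and split $[m]$ into blocks of at most $r$ consecutive indices. Open one block at the start of each epoch of $m$ draws. An opened index is *pending* until it is next drawn, at which point its term is added to the accumulator. Its *age* is the number of epochs completed since its block was opened.

To store the pending indices, cut a block of age $t<T$ into $\lceil r2^{-t}\rceil$ cells of length $2^t$. Write each pending index as a $1$ followed by its $t$-bit offset, and end each cell with a $0$. The total length is at most $3r+Q$, where $Q$ is the sum of $t+1$ over the pending indices.

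Restart if $Q>12r$ or if a pending index reaches age $T$. An attempt lasts at most $\lceil m/r\rceil+T\le2m$ epochs, and $Q$ can increase only at the start of an epoch.

At such a time, any given indices of ages $t_i$ are all pending with probability at most $\prod_ie^{-t_i}$. Expanding $e^{Q/2}$ as a product over the indices gives

$$\mathbb Ee^{Q/2}\le\exp\Bigl(r\sum_{t\ge0}e^{(t+1)/2}e^{-t}\Bigr)\le e^{5r}.$$

Thus an attempt fails with probability at most $2me^{-r}+me^{-T}<1/2$. ∎

We use the following result of Allen-Zhu [1]. Consider the average of $N$ convex functions with $L$-Lipschitz gradients, plus a $\mu$-strongly convex function accessed through its proximal map. Katyusha reaches expected error $\epsilon$ in

$$O\bigl((N+\sqrt{NL/\mu})\ln(2+\epsilon_0/\epsilon)\bigr)$$

iterations, where $\epsilon_0$ is the initial error. It draws one uniform term per iteration, computes one full gradient every $2N$ iterations, and stores $O(1)$ vectors.

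**Proposition 5.** *Let $\delta>0$, $S\ge15\lceil\ln(8m)\rceil$ and $N=m\lceil m/S+\ln m\rceil$. There is a method that uses only uniform draws, stores $O(1)$ vectors and $S+O(\log m)$ further bits, and reaches expected error $\epsilon$ in (1.1). Its expected number of draws is*

$$O\left(\Bigl(N+\sqrt{\frac{N\gamma}{\delta\mu}}\Bigr)\ln\Bigl(2+\frac{\epsilon_0}\epsilon\Bigr)\right)$$

*if $f$ is $\mu$-strongly convex. If $f$ is merely convex and a minimizer lies within distance $R$ of the initial point $x^0$, the same bound holds with $\mu=\epsilon/R^2$.*

*Proof.* Repeat each penalty term $N/m$ times. This changes neither $F$ nor the distribution of a drawn term. Run Katyusha on the resulting sum with $L=\gamma/(2\delta)$, and compute each full gradient by Lemma 6 from separate draws. Each full gradient costs $O(N)$ draws in expectation, which proves the first claim.

For the second claim, add $\frac{\epsilon}{2R^2}\|x-x^0\|^2$ to $f$ and solve to accuracy $\epsilon/2$. ∎

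**Remark 3.** Proposition 5 is stated in exact arithmetic. The instances in Propositions 2 and 3 need only an integer accumulator, so Lemma 6 solves them exactly with $S+O(\log m)$ bits in total. For $C\ln m\le S\le m/\ln m$, the threshold $m^2/S$ is therefore sharp up to a constant factor.

**Remark 4.** The lower bounds concern (1.1) with fixed penalty parameters, and finite sums in general. They are not lower bounds for the constrained problem itself. For strongly convex $f$, its solution is determined by at most $n$ constraints, which methods such as Clarkson's [5] exploit. The penalized minimizer can depend on all $m$ constraints.

## 5. Conclusion

Under sampling with replacement, a method with $S$ bits of memory needs about $m^2/S$ iterations before it can benefit from the finiteness of a sum. Until then, the stochastic subgradient rates cannot be improved, and in the strongly convex case neither can the constant. After that point, the Huber penalty reformulation admits acceleration for both convex and strongly convex objectives.

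Two questions remain open. The first is the exact shape of the optimal error when $kS/m^2$ is of constant order. The second is whether the conditioning term in Proposition 5 is optimal for methods that store only a few vectors.

## Appendix A. Proof of Lemma 5

Strong convexity gives $\|x_m^*-\tilde x\|\le\|\nabla F_m(\tilde x)\|/\m{}u$, with $\mu$ as in Assumption 2. Define

$$\phi_i(x)=\nabla\ell(x;u_i)-\nabla\ell(\bar x;u_i)-\nabla\bar F(x).$$

This map is $2L$-Lipschitz, vanishes at $\bar x$, and has mean zero for each fixed $x$. We have

$$\nabla F_m(\tilde x)=\bigl[\nabla\bar F(\tilde x)-H(\tilde x-\bar x)\bigr]+\frac1m\sum_i\phi_i(\tilde x).$$

The vector $\tilde x-\bar x$ is an average of bounded independent centered vectors. Its fourth moment is $O(m^{-2})$, and by Assumption 2 so is the second moment of the bracket.

For the sum, we use a leave-two-out argument as in [9]. Let $\tilde x^{i}$ and $\tilde x^{il}$ be obtained by omitting the indicated summands from that average. Each omission moves the point by $O(1/m)$, so we may replace $\phi_i(\tilde x)$ by $\phi_i(\tilde x^i)$.

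The diagonal terms satisfy $\mathbb E\|\phi_i(\tilde x^i)\|^2=O(1/m)$. For $i\ne l$, averaging over $u_l$ and then over $u_i$ gives

$$\mathbb E\langle\phi_i(\tilde x^i),\phi_l(\tilde x^l)\rangle=\mathbb E\bigl\langle\phi_i(\tilde x^i)-\phi_i(\tilde x^{il}),\ \phi_l(\tilde x^l)-\phi_l(\tilde x^{il})\bigr\rangle=O(m^{-2}).$$

Hence $\mathbb E\|m^{-1}\sum_i\phi_i(\tilde x^i)\|^2=O(m^{-2})$. It follows that

$$\mathbb E\|x_m^*-\tilde x\|^2\le\mu^{-2}\,\mathbb E\|\nabla F_m(\tilde x)\|^2=O(m^{-2}).\qquad∎$$
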